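\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Local Algorithms for Block Models\\ with Mixed or Correlated Memberships}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mossel and Xu (2015) proved that local belief propagation is Bayes optimal for the binary symmetric stochastic block model with noisy vertex labels, in three parameter regimes. Yu and Polyanskiy (2022) removed the restriction on the parameters. In both theorems the labels take two values and are independent. We remove each of these assumptions.

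Let $a/n$ and $b/n$ be the edge probabilities within and across the communities, and let $\alpha\in(0,1/2)$ be the noise level of the side information. For the two-community \emph{mixed-membership} model with any symmetric Dirichlet prior, we show that local belief propagation is optimal for all $a,b>0$ and all $\alpha$. Its excess risk is exponentially small in the number of iterations, with explicit constants that do not depend on the average degree. The usual block model is one endpoint of this family.

We then let the labels be \emph{correlated}. They follow a ferromagnetic Ising model without spontaneous magnetization on an arbitrary graph of bounded degree, for example a lattice at its critical temperature. The posterior distribution need not be locally tree-like. We show that a local algorithm is still optimal in each of the following regimes:
\begin{itemize}
\item $3-2\sqrt2\le a/b\le 3+2\sqrt2$, for every average degree and every $\alpha$;
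\item $(a-b)^2\ge C(a+b)$, for every $\alpha$;
\item $\alpha\le\alpha^*$, for every average degree.
\end{itemize}
The constants $C$ and $\alpha^*$ depend only on $a/b$, and not on the Ising model.
\end{abstract}

\section{Introduction}

This paper asks how far the optimality of local algorithms for community detection depends on the prior distribution of the communities. We prove optimality for two families of priors that the existing arguments do not cover.

\subsection{Local algorithms}

A local algorithm makes its decision at a vertex after looking at a neighborhood of bounded radius. Such algorithms are fast and easy to distribute, but they can be strictly worse than global ones. This happens for independent sets in random regular graphs \cite{GS} and for finding a single hidden community \cite{Mon}. In a symmetric block model they cannot beat a random guess unless some side information breaks the symmetry \cite{KMS}.

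\subsection{Community detection with side information}

Decelle, Krzakala, Moore and Zdeborov\'a \cite{DKMZ} predicted that belief propagation (BP) is optimal for two symmetric communities. Mossel, Neeman and Sly \cite{MNS16} proved a version of this at high signal-to-noise ratio. Mossel and Xu \cite{MX} studied the model in which every label is also observed with error probability $\alpha$. For $a/b=\Theta(1)$ and $a=n^{o(1)}$, they showed that local BP is optimal if $|a-b|<2$, if $(a-b)^2>C(a+b)$, or if $\alpha$ is small. They conjectured that none of these three conditions is needed. Abbe, Cornacchia, Gu and Polyanskiy \cite{ACGP} settled all cases with $\frac{(a-b)^2}{2(a+b)}$ outside an interval from $1$ to about $3.513$. Yu and Polyanskiy \cite{YP} then proved the conjecture in full. Their theorem also underlies recent work on robust optimal recovery \cite{HHMRS}.

The proof in \cite{YP} compares binary-input channels on a tree. It uses both the binary alphabet and the absence of cycles, and it gives no rate of convergence. Much less is known outside that setting. For $q\ge3$ communities there are results at low or high signal-to-noise ratio \cite{CS,GP}, and for each $q\ge4$ the required statement about trees is false for some parameters \cite{GP}. On graphs with many short cycles, El Alaoui and Montanari \cite{EM} proved optimality of local algorithms under an amenability assumption. A block model with average degree above one does not satisfy that assumption.

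\subsection{Mixed and correlated memberships}

In the mixed-membership model of Airoldi, Blei, Fienberg and Xing \cite{ABFX}, each vertex divides its membership among the communities according to a Dirichlet distribution. At constant degree, Hopkins and Steurer \cite{HS} gave efficient algorithms for partial recovery. We show that with two communities and side information, local BP attains the Bayes risk for every symmetric Dirichlet prior and all $a,b,\alpha$. Our theorem contains the main theorem of \cite{MX}, and its extension to all parameters in \cite{YP}, as the case of pure memberships.

Memberships may also be correlated through a second, known network, which could record geography or kinship. We model this by a ferromagnetic Ising prior on that network. The posterior then combines the short cycles of the known network with the expansion of a random graph, so neither tree arguments nor amenability apply. We prove optimality with bounds that do not depend on the prior. In particular they hold at a critical point, where the correlation length of the prior is infinite.

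\section{Model and main results}

\subsection{Model}

Let $a,b>0$ and $\alpha\in(0,1/2)$, and put
\[
d=\frac{a+b}{2},\qquad \theta=\frac{a-b}{a+b},\qquad \kappa=d\theta^2=\frac{(a-b)^2}{2(a+b)},\qquad \eta=1-2\alpha .
\]
Each vertex $u\in[n]$ has a hidden label $x_u\in[-1,1]$. We read $(1\pm x_u)/2$ as its shares in the two communities. Given the labels, each pair $uw$ is an edge of $G$ with probability $\frac dn(1+\theta x_ux_w)$, and each vertex receives a sign $y_u\in\{\pm1\}$ with mean $\eta x_u$, all independently. For labels in $\{\pm1\}$, the edge probabilities are $a/n$ and $b/n$, and $y_u\ne x_u$ with probability $\alpha$.

\begin{definition}[Mixed memberships]\label{def:mixed}
Fix $\zeta\ge0$. The labels are independent with law $\pi$. For $\zeta>0$, $\pi$ has density proportional to $(1-x^2)^{\zeta-1}$, so the shares are $\mathrm{Dirichlet}(\zeta,\zeta)$. For $\zeta=0$, $\pi$ is uniform on $\{\pm1\}$. The variance of $\pi$ is $v=1/(2\zeta+1)$.
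\end{definition}

\begin{definition}[Correlated memberships]\label{def:corr}
Let $H=H_n$ be a known graph on $[n]$ whose degrees are bounded uniformly in $n$, with known couplings $J_{uw}\ge0$. The vector $x\in\{\pm1\}^n$ has law $\mu(x)\propto\exp(\sum_{uw\in E(H)}J_{uw}x_ux_w)$. Let $B_R(u)$ and $S_R(u)$ be the ball and the sphere of radius $R$ around $u$ in $H$, and let
\[
\eps_R(u)=\E[x_u\mid x\equiv+1\text{ on }S_R(u)].
\]
We assume that there is no spontaneous magnetization:
\begin{equation}\label{eq:nomag}
\lim_{R\to\infty}\limsup_{n\to\infty}\frac1n\sum_u\eps_R(u)=0 .
\end{equation}
\end{definition}

Condition \eqref{eq:nomag} holds for all couplings if the components of $H$ have bounded size. It also holds for growing boxes in $\mathbb Z^k$, $k\ge2$, with constant coupling $\beta\le\beta_c$. For $\beta=\beta_c$ see \cite{ADS} and the references there.

We measure an estimator $\hat x=\hat x(G,y)$ by
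\[
\gap_n(\hat x)=\frac1n\sum_u\E\big(\hat x_u-\E[x_u\mid G,y]\big)^2 .
\]
This is its mean squared error minus the smallest possible one. For labels in $\{\pm1\}$ it also controls the accuracy studied in \cite{MX}. Indeed, let $m_u=\E[x_u\mid G,y]$. Guessing the sign of $\hat x_u$ instead of the sign of $m_u$ lowers the success probability by $\E[|m_u|;\text{the signs differ}]\le\E|m_u-\hat x_u|$. So the expected fraction of correct labels is within $\sqrt{\gap_n(\hat x)}$ of the optimum.

\subsection{Local belief propagation algorithms}

Let $\partial u$ be the set of neighbors of $u$ in $G$. For mixed memberships, start from $m^0_{u\to w}=\eta vy_u$. For $t\ge1$, let $m^t_{u\to w}$ be the mean of the probability measure proportional to
\begin{equation}\label{eq:bpA}
(1+\eta y_ux)\prod_{j\in\partial u\setminus\{w\}}\big(1+\theta m^{t-1}_{j\to u}x\big)\,\pi(\dd x).
\end{equation}
The \emph{belief} at $u$ is the same measure with no neighbor left out, and $\hat x^t_u$ is its mean. For $\zeta=0$ this is the algorithm of \cite{MX}.

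For correlated memberships we do exact inference on balls of $H$. Fix $R\ge1$ and start from $m^0_{u\to w}=0$. Let $m^t_{u\to w}$ be the mean of $x_u$ under the probability measure on $\{\pm1\}^{B_R(u)}$ proportional to
\begin{equation}\label{eq:bpB}
\mu(x_{B_R(u)})\prod_{i\in B_R(u)}\Big[(1+\eta y_ix_i)\prod_{j\in\partial i:\ (i,j)\ne(u,w)}\big(1+\theta m^{t-1}_{j\to i}x_i\big)\Big].
\end{equation}
Define $\hat x^{t,R}_u$ in the same way with no pair left out. It uses only the observations within distance $t(R+1)$ of $u$ in $G\cup H$. The marginals $\mu(x_{B_R(u)})$ do not depend on the observations.

\subsection{Main results}

\begin{theorem}\label{thm:mixed}
Consider mixed memberships with any $\zeta\ge0$ and any $\alpha\in(0,1/2)$. Let $a$ and $b$ possibly depend on $n$, with $a+b\le n^{o(1)}$ and $|\theta|\le\theta_0<1$. Then for every $t\ge1$,
\[
\limsup_{n\to\infty}\gap_n(\hat x^t)\le\frac{2}{\eta^2(1-\theta_0)^3}\left(1-\frac{(1-\theta_0^2)\eta^2}{6(2\zeta+1)^2}\right)^{t}.
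\]
\end{theorem}

The conditions on $a$ and $b$ are the standing assumptions of \cite{MX}, and they hold for all fixed $a,b>0$. For fixed parameters BP recovers the whole posterior marginal.

\begin{corollary}\label{cor:tv}
Fix $a,b>0$, $\zeta\ge0$ and $\alpha\in(0,1/2)$. As $n\to\infty$ and then $t\to\infty$, the expected total variation distance between the belief at $u$ and the law of $x_u$ given $(G,y)$ tends to zero. Hence local BP is optimal for every bounded loss function of a single vertex, such as the error in guessing its main community.
\end{corollary}

\begin{theorem}\label{thm:corr}
Consider correlated memberships with fixed $a,b>0$ and $\alpha\in(0,1/2)$. Then
\[
\lim_{t\to\infty}\limsup_{R\to\infty}\limsup_{n\to\infty}\gap_n(\hat x^{t,R})=0
\]
in each of the following regimes, where $C<\infty$ and $\alpha^*>0$ depend only on $a/b$:
\begin{itemize}
\item[(i)] $3-2\sqrt2\le a/b\le3+2\sqrt2$;
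\item[(ii)] $(a-b)^2\ge C(a+b)$;
\item[(iii)] $\alpha\le\alpha^*$.
\end{itemize}
In regime (i), with $s_0=\eta^2/(1-\eta^2)$, we have for every $t\ge1$
\begin{equation}\label{eq:rateB}
\limsup_{R\to\infty}\limsup_{n\to\infty}\gap_n(\hat x^{t,R})\le2\Big(1+\frac{\kappa}{s_0}\Big)\Big(\frac{\kappa}{\kappa+s_0}\Big)^t .
\end{equation}
\end{theorem}

\subsection{Proof ideas}

\begin{itemize}
\item As in \cite{MNS15,MX}, we compare BP with an oracle that knows the labels on the boundary of a neighborhood. As in \cite{ACGP,GP}, we measure the difference with convex test functions.
\item Yu and Polyanskiy \cite{YP}, building on \cite{EKPS}, compare noise added at the root of a tree with noise added at its children. For Theorem \ref{thm:mixed} we use an infinitesimal, weighted form of that idea. It is expressed through the zero-bias density \cite{GR} of the message distribution. An integration by parts reduces the contraction to one inequality about log-concave tilts of $\pi$, Lemma \ref{lem:tilt}. This inequality replaces the comparison of binary channels.
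\item For Theorem \ref{thm:corr}, one round of BP multiplies the error by roughly $\kappa$ times a sum of squared posterior covariances. The inequality of Ding, Song and Sun \cite{DSS} replaces one factor in each square by the prior covariance. The result is linear in the posterior covariance matrix, so the classical comparison with the best linear estimator bounds it. The same comparison bounds the quality of the messages from below. The prior enters both bounds through the same quantity, which cancels.
\end{itemize}

\subsection{Conjectures and open problems}

Theorem \ref{thm:corr} does not cover all parameters. When $\max(a/b,b/a)>3+2\sqrt2\approx5.83$ and $\alpha>\alpha^*$, it leaves out a bounded range of degrees.

\begin{conjecture}
Under \eqref{eq:nomag}, the estimator $\hat x^{t,R}$ is asymptotically optimal for all $a,b>0$ and $\alpha\in(0,1/2)$.
\end{conjecture}

We also do not treat priors with spontaneous magnetization or asymmetric Dirichlet priors. In both cases the communities can have unequal sizes.

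\subsection{Paper outline}

Section \ref{sec:tree} reduces both theorems to statements about branching processes. Section \ref{sec:mixed} proves Theorem \ref{thm:mixed} and Corollary \ref{cor:tv}. Section \ref{sec:corr} proves Theorem \ref{thm:corr}.

\section{Inference problems on tree models}\label{sec:tree}

Throughout, $\nu$ denotes a probability measure on $[-1,1]$ that is symmetric under $z\mapsto-z$, and $q(\nu)=\int z^2\,\nu(\dd z)$.

A \emph{$\nu$-observation} of a label $x$ consists of a sign $y$ with mean $\eta x$ and an independent Poisson process $\{z_1,\dots,z_N\}$ with intensity $d(1+\theta xz)\nu(\dd z)$. Let $\E_0$ denote expectation when $x=0$. With respect to that law, a $\nu$-observation of $x$ has density
\begin{equation}\label{eq:L}
L(x)=\prod_{i=0}^N(1+u_ix),\qquad u_0=\eta y,\qquad u_i=\theta z_i\quad(i\ge1).
\end{equation}

\paragraph{Mixed memberships.} The root $o$ has a label of law $\pi$. A vertex with label $x$ receives a sign with mean $\eta x$. It has $\Pois(d)$ children, whose labels are independent with law $(1+\theta xx')\pi(\dd x')$. Let $m_t^-$ be the conditional mean of $x_o$ given the tree and the signs up to depth $t$. Let $m_t^+$ be the conditional mean when the labels at depth $t$ are also given. Denote their laws by $\nu_t^\pm$.

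Suppose that the data in the subtree of a child give its label the conditional mean $z$ under the prior $\pi$. Then these data have likelihood ratio $1+\theta xz$ given that the parent has label $x$. So the sign of a vertex and the conditional means of its children are sufficient for its label, and they form a $\nu$-observation. Therefore $\nu^\pm_{t+1}=\T\nu_t^\pm$, where $\T\nu$ is the law of the conditional mean of $x\sim\pi$ given a $\nu$-observation. The initial laws are $\nu_0^+=\pi$ and the uniform law $\nu_0^-$ on $\{\pm\eta v\}$.

\paragraph{Correlated memberships.} Fix $n$ and $R$. A \emph{cell} is a center $o\in[n]$ together with a labeling of $B_R(o)$. Let $Q$ be the law of $(o,x_{B_R(o)})$ for $o$ uniform and $x\sim\mu$. We build a tree of cells whose root has law $Q$. Each vertex $i$ of each cell receives a sign with mean $\eta x_i$. It also receives $\Pois(d)$ independent child cells $(o',x')$, with density $1+\theta x_ix'_{o'}$ with respect to $Q$.

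Let $m_t^-$ be the conditional mean of the central label of the root, given the tree with its centers up to generation $t$ and the signs in generations below $t$. For $m_t^+$ we also reveal the labels on the sphere $S_R$ of each cell of generation below $t$, and the central labels in generation $t$. Again denote the laws by $\nu_t^\pm$. Thus $\nu_0^-=\delta_0$, and $\nu_0^+$ is uniform on $\{\pm1\}$.

Let $Y(\nu)$ consist of conditionally independent $\nu$-observations of all coordinates of $x\sim\mu$. The same sufficiency argument shows that $\nu_{t+1}^-$ and $\nu_{t+1}^+$ are the laws of
\begin{equation}\label{eq:cellrec}
\E\big[x_o\mid o,\ Y(\nu_t^-)_{B_R(o)}\big]\qquad\text{and}\qquad\E\big[x_o\mid o,\ Y(\nu_t^+)_{B_R(o)},\ x_{S_R(o)}\big].
\end{equation}

In both models the laws $\nu_t^\pm$ are symmetric, and $m_t^-$ is a conditional expectation of $m_t^+$. Hence
\begin{equation}\label{eq:convex}
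\E(m_t^+-m_t^-)^2=q(\nu_t^+)-q(\nu_t^-),\qquad\int f\,\dd\nu_t^-\le\int f\,\dd\nu_t^+\quad\text{for convex }f.
\end{equation}

\subsection{From the graph to the tree}

\begin{lemma}\label{lem:reduction}
Fix $t$, and in the correlated model also $R$. Under the assumptions of Theorem \ref{thm:mixed}, or for correlated memberships with fixed $a$ and $b$, the BP estimator satisfies
\[
\gap_n(\hat x)\le q(\nu_t^+)-q(\nu_t^-)+o(1)\qquad\text{as }n\to\infty.
\]
\end{lemma}

\begin{proof}
The argument follows \cite{MNS15,MX}. Let $o$ be a uniform vertex. We choose a set $I\ni o$ determined by $(G,o)$ and put $\check x_o=\E[x_o\mid o,G,y,x_{I^c}]$. By Jensen's inequality, $\gap_n(\hat x)\le\E(\check x_o-\hat x_o)^2$. So it suffices to find a coupling under which, with probability $1-o(1)$, we have $\hat x_o=m_t^-$ and $\check x_o=m_t^++o(1)$.

\emph{Mixed memberships.} Fix a rooted tree of depth at most $t$ on $N\le n^{0.1}$ given vertices, of which $N'$ have depth less than $t$, and fix their labels. The probability that this tree is the radius-$t$ neighborhood of its root is $\prod_{ij}\frac dn(1+\theta x_ix_j)$, taken over its edges, times the probability that the forbidden edges are absent. Since $\pi$ is centered, an outside vertex has no edge to the $N'$ inner vertices with probability $1-N'd/n+O(N^2d^2/n^2)$. Extra edges among the $N$ vertices have probability $O(N^2d/n)$. So the second factor is $(1+o(1))e^{-dN'}$, uniformly in the tree and the labels.

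Summing over the names of the vertices gives $1+o(1)$ times the density of the tree model. In that model the first $t$ generations have expected size at most $(1+d)^t=n^{o(1)}$. Hence the labeled neighborhood can be coupled to equal the tree model with probability $1-o(1)$. On that event $\hat x_o=m_t^-$.

Let $I$ be the set of vertices at distance less than $t$ from $o$. The law of $x_I$ given $(o,G,y,x_{I^c})$ is the posterior of the tree model, reweighted by
\begin{equation}\label{eq:nonedge}
\prod_{\{i,w\}\notin E(G),\ \{i,w\}\cap I\ne\emptyset}\Big(1-\frac dn(1+\theta x_ix_w)\Big).
\end{equation}
As $x_I$ varies, the logarithm of \eqref{eq:nonedge} changes by
\begin{equation}\label{eq:osc}
O\Big(\frac{Nd}{n}\Big(\Big|\sum_wx_w\Big|+N+d\Big)\Big).
\end{equation}
With probability $1-o(1)$ we have $|\sum_wx_w|\le n^{0.6}$, and then \eqref{eq:osc} is $o(1)$. So the two posteriors are within $o(1)$ in total variation.

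\emph{Correlated memberships.} We first show that for fixed $r$, the cells $(o_j,x_{B_R(o_j)})_{j\le r}$ at independent uniform centers have joint law within $o(1)$ of $Q^{\otimes r}$ in total variation.

Let $A$ and $B$ be sets at distance at least $R'$ in $H$. The Markov property and monotonicity in the boundary condition give $|\E[x_w\mid x_A]|\le\eps_{R'}(w)$ for $w\in B$. By a monotone coupling, the law of $x_B$ given any value of $x_A$ is within $\sum_{w\in B}\eps_{R'}(w)$ of its law given $x_A\equiv+1$. It is therefore within twice that sum of its unconditional law.

Take $B=B_R(o_j)$ and let $A$ be the union of the earlier balls. These sets are at distance at least $R'$ with probability $1-O(1/n)$. If $k$ bounds the size of a ball of radius $R$, the sum has mean at most $\frac kn\sum_w\eps_{R'}(w)$. Letting $n\to\infty$ and then $R'\to\infty$ proves the claim. The case $r=2$ gives $\E(\frac1n\sum_wx_w)^2\to0$.

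Now explore $G$, starting from the cell centered at $o$. For each vertex $i$ of a cell of generation below $t$, expose its new neighbors and attach the cells centered at them. Given $x$, and while a bounded number of vertices have been met, this step agrees with the following one up to total variation $O(1/n)$: draw $\Pois(2d)$ uniform candidates $j$, and keep each with probability $(1+\theta x_ix_j)/2$. The total number of candidates is tight. So with probability $1-o(1)$ their balls are disjoint, and by the claim we may replace their cells by independent samples from $Q$. This produces the tree of cells, and on the coupling event $\hat x_o=m_t^-$.

Let $I$ be the union of the balls of radius $R-1$ around the centers of generation below $t$. By the Markov property of $\mu$, the law of $x_I$ given $(o,G,y,x_{I^c})$ is again the tree posterior reweighted by \eqref{eq:nonedge}. The number $N$ of vertices met is tight, and $\frac1n\sum_wx_w\to0$ in probability. So \eqref{eq:osc} tends to zero in probability.
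\end{proof}

\section{Optimality of local BP for mixed memberships}\label{sec:mixed}

For symmetric $\nu$ define
\[
k_\nu(z)=\int_{w>|z|}w\,\nu(\dd w),\qquad -1<z<1.
\]
Up to normalization this is the zero-bias density of $\nu$ \cite{GR}. It is even and nonincreasing in $|z|$. By Fubini's theorem,
\begin{equation}\label{eq:stein}
\int_{-1}^1g'(z)k_\nu(z)\,\dd z=\int wg(w)\,\nu(\dd w)\qquad\text{for }g\in C^1[-1,1].
\end{equation}
In particular $\int k_\nu=q(\nu)$ and $\int z^2k_\nu=\frac13\int w^4\,\dd\nu\ge q(\nu)^2/3$. For the prior, direct integration gives, for every $\zeta\ge0$,
\begin{equation}\label{eq:kpi}
k_\pi(x)\propto(1-x^2)^\zeta,\qquad(1-x^2)\,\pi(\dd x)=2\zeta k_\pi(x)\,\dd x .
\end{equation}

\subsection{An inequality for tilted priors}

For any polynomial $P$ let $V[P]=\int Pk_\pi\,\dd x$. Let $L$ be a product of factors $1+u_ix$ with $|u_i|<1$, and put
\[
Z_j=\int x^jL\,\dd\pi,\qquad M[L]=\frac{Z_1}{Z_0},\qquad W=Z_0Z_2-Z_1^2\ge0,\qquad V=V[L].
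\]
Multiplying $L$ by one more factor $1+ux$ changes the mass and the mean to
\[
Z(u)=Z_0+uZ_1,\qquad M(u)=\frac{Z_1+uZ_2}{Z(u)},\qquad\text{and}\qquad M'(u)=\frac{W}{Z(u)^2}.
\]

\begin{lemma}\label{lem:tilt}
We have $W\le(2\zeta+1)V^2$. Consequently, for $|u|<1$,
\begin{equation}\label{eq:key}
W\sqrt{1-u^2}\le V\,Z(u)\sqrt{1-M(u)^2}.
\end{equation}
\end{lemma}

\begin{proof}
The function $\ell=L'/L$ is nonincreasing on $[-1,1]$. Let $\langle\cdot\rangle$ and $\Cov$ refer to the probability density $Lk_\pi/V$, and write
\[
\bar x=\langle x\rangle,\qquad\bar\ell=\langle\ell\rangle,\qquad\gamma=-\Cov(x,\ell)\ge0,\qquad e=\langle x\ell\rangle=\bar x\bar\ell-\gamma .
\]
By \eqref{eq:stein} and \eqref{eq:kpi}, $Z_1=V\bar\ell$, $Z_2=V(1+e)$ and $Z_0=Z_2+2\zeta V$. With $c=2\zeta+2$ this gives
\[
W/V^2=2\zeta+1+e(c+e)-\bar\ell^2 .
\]
We must show that $e(c+e)\le\bar\ell^2$. Since $c+e=1+Z_0/V>0$, this is clear if $e\le0$.

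Suppose that $e>0$. Then $\bar x\bar\ell>0$, and after a reflection we may assume that $\bar x>0$ and $\bar\ell>0$. The derivative of $(1-x^2)^{\zeta+1}L$ integrates to zero, so
\[
c\bar x=\langle(1-x^2)\ell\rangle=(1-\langle x^2\rangle)\bar\ell-\Cov(x^2,\ell)\le(1-\bar x^2)\bar\ell+2\gamma .
\]
The inequality uses $\Cov(2x-x^2,\ell)\le0$, which holds because $2x-x^2$ increases on $[-1,1]$. Adding $e\bar x=\bar x^2\bar\ell-\bar x\gamma$ gives
\[
(c+e)\bar x\le\bar\ell+(2-\bar x)\gamma\le\bar\ell+\gamma/\bar x .
\]
Multiplying by the positive number $e/\bar x=\bar\ell-\gamma/\bar x$ gives $e(c+e)\le\bar\ell^2$.

For \eqref{eq:key}, let $A_\pm=\frac12\int(1\pm x)^2L\,\dd\pi$ and $B=\frac12\int(1-x^2)L\,\dd\pi=\zeta V$. Then
\[
W=A_+A_--B^2,\qquad Z(u)\big(1\pm M(u)\big)=(1\pm u)A_\pm+(1\mp u)B .
\]
The first part gives $A_+A_-\le(\zeta+1)^2V^2$, that is, $\sqrt{A_+A_-}-B\le V$. The Cauchy--Schwarz inequality gives
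\[
Z(u)\sqrt{1-M(u)^2}\ge\sqrt{1-u^2}\,\big(\sqrt{A_+A_-}+B\big).
\]
Together these two bounds prove \eqref{eq:key}.
\end{proof}

\subsection{Contraction of the linearized recursion}

From now on $L$ is the random polynomial \eqref{eq:L}. Then $\int f\,\dd(\T\nu)=\E_0[Z_0f(M[L])]$. Define
\[
\mathcal K_\nu f(z)=d\,\E_0\big[Z(\theta z)f(M(\theta z))\big].
\]
If a path of symmetric laws $\nu^p$ is differentiable in total variation, then so is $\T\nu^p$, and
\begin{equation}\label{eq:linear}
\int f\,\dd(\partial_p\T\nu^p)=\int\mathcal K_{\nu^p}f\,\dd(\partial_p\nu^p).
\end{equation}
To see this, condition on $N\sim\Pois(d)$ and differentiate the $N$-fold product of $\nu^p$. Here and below, differentiation under $\E_0$ is justified by the bounds $L\le2^{N+1}$, $W\le Z_0^2$ and $Z(u)\ge(1-|u|)Z_0$.

Let $\mathcal C$ be the set of $f\in C^2[-1,1]$ such that $f''(z)=\int(1+sz)^{-3}\lambda(\dd s)$ for some finite, nonnegative, symmetric measure $\lambda$ on $[-|\theta|,|\theta|]$. It contains $z^2$. For $f\in\mathcal C$ the function $f''$ is even and convex, hence nondecreasing in $|z|$, and
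\begin{equation}\label{eq:harnack}
0\le f''(0)\le f''(z)\le(1-|\theta|)^{-3}f''(0).
\end{equation}
We measure the size of $f$ by
\[
\mathcal E_\nu(f)=\int_{-1}^1f''(z)\sqrt{1-z^2}\,k_\nu(z)\,\dd z .
\]

\begin{lemma}\label{lem:contract}
If $f\in\mathcal C$, then $\mathcal K_\nu f\in\mathcal C$ and
\[
\mathcal E_\nu(\mathcal K_\nu f)\le\Big(1-\frac{(1-\theta^2)q(\nu)}{6}\Big)\,\mathcal E_{\T\nu}(f).
\]
\end{lemma}

\begin{proof}
Let $g=\mathcal K_\nu f$. Since $Z(u)$ and $Z(u)M(u)$ are affine in $u$,
\begin{equation}\label{eq:second}
g''(z)=d\theta^2\,\E_0\Big[\frac{W^2}{Z(\theta z)^3}f''(M(\theta z))\Big].
\end{equation}
The identity $Z(u)(1+sM(u))=Z(s)(1+uM(s))$ shows that $g''$ is a mixture of the functions $(1+\theta M(s)z)^{-3}$. The mixing measure is symmetric, because $\lambda$ is symmetric and $L(-x)$ has the same law as $L(x)$. So $g\in\mathcal C$.

Let $\psi(z)=\int_0^zf''(w)\sqrt{1-w^2}\,\dd w$, a nondecreasing function. By \eqref{eq:key} and \eqref{eq:second},
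\[
g''(z)\sqrt{1-\theta^2z^2}\le d\theta^2\,\E_0\big[V\,M'(\theta z)\,\psi'(M(\theta z))\big]
=\frac{\dd}{\dd z}\Big(d\theta\,\E_0\big[V\psi(M(\theta z))\big]\Big).
\]
Integrate against $k_\nu$ and apply \eqref{eq:stein}. With $L_i=L/(1+u_ix)$, the Mecke formula for Poisson processes gives
\begin{align*}
I:=\int g''(z)\sqrt{1-\theta^2z^2}\,k_\nu(z)\,\dd z
&\le d\int\E_0\big[\theta z\,V\psi(M(\theta z))\big]\,\nu(\dd z)\\
&=\E_0\Big[\psi(M[L])\sum_{i=1}^Nu_iV[L_i]\Big].
\end{align*}
The term $i=0$ is missing from this sum, and it has nonnegative expectation. Indeed $u_0$ is symmetric and independent of $L_0$, while $\psi(M[L])$ is nondecreasing in $u_0$. We may therefore add it. Since $\sum_{i=0}^Nu_iL_i=L'$, and $V[L']=Z_1$ by \eqref{eq:stein}, we obtain
\begin{equation}\label{eq:flux}
I\le\E_0\big[Z_0M[L]\,\psi(M[L])\big]=\int w\psi(w)\,(\T\nu)(\dd w)=\mathcal E_{\T\nu}(f).
\end{equation}
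The last step is \eqref{eq:stein} for $\T\nu$.

It remains to compare $I$ with $\mathcal E_\nu(g)$. We have $\sqrt{1-\theta^2z^2}-\sqrt{1-z^2}\ge(1-\theta^2)z^2/2$. Both $z^2$ and $g''$ are nondecreasing in $|z|$, so Chebyshev's association inequality for the measure $k_\nu\,\dd z$ gives
\[
I-\mathcal E_\nu(g)\ge\frac{1-\theta^2}{2}\int z^2g''k_\nu\ge\frac{1-\theta^2}{2}\cdot\frac{q(\nu)}3\int g''k_\nu\ge\frac{(1-\theta^2)q(\nu)}{6}\,I .
\]
Together with \eqref{eq:flux} this proves the lemma.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:mixed} and Corollary \ref{cor:tv}}

\begin{proof}[Proof of Theorem \ref{thm:mixed}]
For $p\in[0,1]$ let $\nu_0=(1-p)\nu_0^-+p\nu_0^+$ and $\nu_r=\T^r\nu_0$. The sign $y$ alone gives the conditional mean $\eta vy$, so
\[
\eta^2v^2\le q(\nu_r)\le v\qquad\text{for all }r\ge0 .
\]
Put $f_t(z)=z^2$, and $f_r=\mathcal K_{\nu_r}f_{r+1}$ for $r<t$. Let $\rho=1-(1-\theta^2)\eta^2v^2/6$. By Lemma \ref{lem:contract}, $f_0\in\mathcal C$ and
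\[
\mathcal E_{\nu_0}(f_0)\le\rho^t\mathcal E_{\nu_t}(f_t)\le2q(\nu_t)\rho^t\le2v\rho^t .
\]
Both $k_{\nu_0}$ and $\sqrt{1-z^2}$ are nonincreasing in $|z|$, and the latter has average greater than $3/4$ on $[-1,1]$. So Chebyshev's inequality and \eqref{eq:harnack} give $\mathcal E_{\nu_0}(f_0)\ge\frac34\eta^2v^2f_0''(0)$.

The laws $\nu_0^\pm$ are centered. Hence $\int f_0\,\dd\nu_0^-\ge f_0(0)$ and $\int f_0\,\dd\nu_0^+\le f_0(0)+\frac v2\max f_0''$. Applying \eqref{eq:linear} $t$ times and then \eqref{eq:harnack}, we get
\[
\partial_p\,q(\nu_t)=\int f_0\,\dd(\nu_0^+-\nu_0^-)\le\frac{v\,f_0''(0)}{2(1-|\theta|)^3}\le\frac{4\rho^t}{3\eta^2(1-|\theta|)^3}.
\]
Integrating over $p$ gives the same bound for $q(\nu_t^+)-q(\nu_t^-)$. Lemma \ref{lem:reduction} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tv}]
By convexity of total variation and the proof of Lemma \ref{lem:reduction}, it suffices to compare the two posteriors of the root in the tree model. They are proportional to $L^\pm\pi$, where $L^\pm$ is built from the conditional means $m^\pm_{t-1}$ of the children. Let $\E_0$ now refer to a uniform sign and $\Pois(d)$ independent copies of the pair $(m^-_{t-1},m^+_{t-1})$. The true law of these data has density $\int L^+\dd\pi$, and the distance between the two posteriors is at most $\int|L^+-L^-|\,\dd\pi/\int L^+\dd\pi$. So the expected distance is at most
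\[
\E_0\int|L^+-L^-|\,\dd\pi\le d\,|\theta|\,\E|m^+_{t-1}-m^-_{t-1}| .
\]
Here we replaced one factor at a time, using that the factors are independent and positive with mean one. The right side tends to zero by \eqref{eq:convex} and the previous proof.
\end{proof}

\section{Optimality of local BP for correlated memberships}\label{sec:corr}

Let $\langle\cdot\rangle_g$ denote expectation under the measure proportional to $\mu(x)\exp(\sum_ig_ix_i)$, and let $\Gamma=\E[xx^\top]$. We use the following case of the inequality of Ding, Song and Sun.

\begin{theorem}[{\cite[Theorem 1.1]{DSS}}]\label{thm:dss}
For a ferromagnetic Ising model on a finite graph, any real external field $g$, any vertex set $S$ and any vertex $i\notin S$,
\[
\langle x_i\mid x_S\equiv+1\rangle_g-\langle x_i\mid x_S\equiv-1\rangle_g\le2\langle x_i\mid x_S\equiv+1\rangle_0 .
\]
\end{theorem}

For $S=\{o\}$ the left side equals $2\Cov_g(x_o,x_i)/(1-\langle x_o\rangle_g^2)$, and the right side equals $2\Gamma_{oi}$. Together with the FKG inequality this gives
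\begin{equation}\label{eq:dss}
0\le\Cov_g(x_o,x_i)\le\Gamma_{oi}\big(1-\langle x_o\rangle_g^2\big),
\end{equation}
which also holds for $i=o$.

The law of $x$ given $Y(\nu)$ is of the form $\langle\cdot\rangle_g$ with a finite random field. Let $h(z)$ be the entropy, in nats, of a sign with mean $z$, so that $h''(z)=-1/(1-z^2)$. Put $m_o=\E[x_o\mid Y(\nu)]$ and
\[
\mathcal H(\nu)=\frac1n\sum_o\E\,h(m_o),\qquad\mathcal Q(\nu)=\frac1n\sum_o\E\,m_o^2,\qquad\Sigma(\nu)=\E\,\Cov(x\mid Y(\nu)).
\]
We track the two quantities
\[
q_t=q(\nu_t^-),\qquad\Delta_t=\int h\,\dd\nu_t^--\int h\,\dd\nu_t^+ .
\]
Initially $q_0=0$ and $\Delta_0=\log2$. Since $h(z)+z^2/2$ is concave, \eqref{eq:convex} gives
\begin{equation}\label{eq:pinsker}
0\le q(\nu_t^+)-q(\nu_t^-)\le2\Delta_t .
\end{equation}
In this section $o(1)$ denotes a term that vanishes when $n\to\infty$ and then $R\to\infty$, with $t$ fixed.

\subsection{One round of message passing}

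We first replace the balls by the whole of $H$.

\begin{lemma}\label{lem:local}
We have $\Delta_{t+1}=\mathcal H(\nu_t^-)-\mathcal H(\nu_t^+)+o(1)$ and $q_{t+1}=\mathcal Q(\nu_t^-)+o(1)$.
\end{lemma}

\begin{proof}
Fix $o$ and a realization of $Y(\nu)$ with field $g$. Consider the conditional means of $x_o$ given all of $Y(\nu)$, given its restriction to $B_R(o)$, and given that restriction together with $x_{S_R(o)}$. By the Markov property, each is an average of the numbers $\langle x_o\mid x_{S_R(o)}=\xi\rangle_g$. By monotonicity in $\xi$ and Theorem \ref{thm:dss}, the three means differ by at most $2\eps_R(o)$. The functions $h$ and $z^2$ are uniformly continuous on $[-1,1]$, so the lemma follows from \eqref{eq:cellrec} and \eqref{eq:nomag}.
\end{proof}

Let $K=1$ if $\theta^2\le1/2$, and $K=1/(1-\theta^2)$ otherwise. In both cases
\begin{equation}\label{eq:K}
1-z^2\le K(1-\theta^2z^2)^2\qquad\text{for }|z|\le1 .
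\end{equation}
The condition $\theta^2\le1/2$ is exactly regime (i).

\begin{lemma}\label{lem:round}
Let $\nu^p=(1-p)\nu_t^-+p\nu_t^+$. Then
\[
\mathcal H(\nu_t^-)-\mathcal H(\nu_t^+)\le K\kappa\,\Delta_t\sup_{p\in[0,1]}\frac1n\tr\big(\Gamma\Sigma(\nu^p)\big).
\]
\end{lemma}

\begin{proof}
Let $m_i$ and $c_{oi}$ be the conditional means and covariances given $Y(\nu^p)$. An extra factor $1+ux_i$ multiplies the likelihood of the observations by $1+um_i$. It changes the mean of $x_o$ to
\[
m_{oi}(u)=m_o+\frac{u\,c_{oi}}{1+um_i}.
\]
Differentiating as in \eqref{eq:linear} gives $\partial_p\mathcal H(\nu^p)=\int F\,\dd(\nu_t^+-\nu_t^-)$, where
\[
F(z)=\frac dn\sum_{o,i}\E\big[(1+um_i)\,h(m_{oi}(u))\big],\qquad u=\theta z .
\]
As in \eqref{eq:second},
\[
-F''(z)=\frac\kappa n\sum_{o,i}\E\Big[\frac{(1+um_i)\,m_{oi}'(u)^2}{1-m_{oi}(u)^2}\Big].
\]
We treat the two factors $m'_{oi}(u)$ differently. For one we use $m'_{oi}(u)=c_{oi}/(1+um_i)^2\ge0$. For the other, note that the factor $1+ux_i$ adds the field $\operatorname{artanh}u$ at $i$. So $(1-u^2)m'_{oi}(u)$ is the covariance of $x_o$ and $x_i$ in the new field. By \eqref{eq:dss} it is at most $\Gamma_{oi}(1-m_{oi}(u)^2)$. Hence
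\[
-F''(z)\le\frac{\kappa}{n(1-u^2)}\sum_{o,i}\Gamma_{oi}\,\E\frac{c_{oi}}{1+um_i}.
\]
Reversing the signs of all observations preserves their law and $c_{oi}$, and reverses $m_i$. So the last expectation equals $\E[c_{oi}/(1-u^2m_i^2)]$, which is at most $\Sigma(\nu^p)_{oi}/(1-u^2)$. By \eqref{eq:K},
\[
-F''(z)\le\frac{\lambda}{1-z^2},\qquad\text{where }\lambda=\frac{K\kappa}{n}\tr\big(\Gamma\Sigma(\nu^p)\big).
\]
Thus $F-\lambda h$ is convex, and \eqref{eq:convex} gives $-\partial_p\mathcal H(\nu^p)\le\lambda\Delta_t$. Integrate over $p$.
\end{proof}

\subsection{Comparison with linear estimation}

For $s>0$ let $\Lambda(s)=\frac1n\tr\big(\Gamma^2(I+s\Gamma)^{-1}\big)$. Since $\Gamma$ is positive semidefinite with trace $n$, we have $\Lambda(s)\le1/s$.

\begin{lemma}\label{lem:lmmse}
Suppose that
\[
0<s\le\max\Big\{s_0+\kappa q(\nu),\ \frac{e^{\kappa q(\nu)/2}-1}{\sqrt{1-\eta^2}}\Big\}.
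\]
Then there is a function $T_i$ of the $\nu$-observation at $i$ with $\E[T_i\mid x]=x_i$ and $\mathrm{Var}(T_i\mid x)\le1/s$. Moreover,
\[
\frac1n\tr\big(\Gamma\Sigma(\nu)\big)\le\Lambda(s)\qquad\text{and}\qquad\mathcal Q(\nu)\ge s\Lambda(s).
\]
\end{lemma}

\begin{proof}
Given $x$, the statistic $\eta y_i/(1-\eta^2)+\theta\sum_jz_j$ has mean $(s_0+\kappa q(\nu))x_i$ and variance $s_0+\kappa q(\nu)$. After scaling, it serves as $T_i$ for the first term of the maximum.

For the second term, let $\tau$ be the conditional mean of $x_i$ given its own observation, and let $r=\E\tau^2$. By symmetry $\E[\tau\mid x]=rx_i$ and $\E[\tau^2\mid x]=r$. So $T_i=\tau/r$ has conditional variance $(1-r)/r$. With $L$ as in \eqref{eq:L},
\begin{align*}
1-r\le\E\sqrt{1-\tau^2}=\E_0\sqrt{L(1)L(-1)}
&=\sqrt{1-\eta^2}\,\exp\Big(-d\int\big(1-\sqrt{1-\theta^2z^2}\big)\nu(\dd z)\Big)\\
&\le\sqrt{1-\eta^2}\,e^{-\kappa q(\nu)/2}.
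\end{align*}
Hence $r/(1-r)$ is at least the second term.

The $T_i$ are independent given $x$. So the estimator $AT$ with $A=s\Gamma(I+s\Gamma)^{-1}$ has error covariance at most
\[
(I-A)\Gamma(I-A)+A^2/s=\Gamma(I+s\Gamma)^{-1}
\]
in the positive semidefinite order. The conditional mean does at least as well, so $\Sigma(\nu)\preceq\Gamma(I+s\Gamma)^{-1}$. Taking the trace against $\Gamma$ gives the first inequality. The second follows from $\mathcal Q(\nu)=\frac1n\tr(\Gamma-\Sigma(\nu))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:corr}}

By Lemma \ref{lem:reduction} and \eqref{eq:pinsker}, it suffices to bound $\Delta_t$. Put $s_t=s_0+\kappa q_t$, which agrees with the definition of $s_0$ because $q_0=0$. By \eqref{eq:convex}, every law $\nu^p$ in Lemma \ref{lem:round} satisfies $q(\nu^p)\ge q_t$.

\emph{Regime (i).} Here $K=1$. Lemmas \ref{lem:local}, \ref{lem:round} and \ref{lem:lmmse} give
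\[
\Delta_{t+1}\le\kappa\Lambda(s_t)\Delta_t+o(1),\qquad s_t\Lambda(s_t)\le q_{t+1}+o(1).
\]
We eliminate $\Lambda(s_t)$, using $s_t\ge s_0>0$ and $q_{t+1}\le1$:
\[
\Delta_{t+1}\le\frac{\kappa q_{t+1}}{s_t}\Delta_t+o(1)\le\frac{s_{t+1}}{s_t}\cdot\frac{\kappa}{\kappa+s_0}\,\Delta_t+o(1).
\]
The ratios $s_{t+1}/s_t$ telescope, and $s_t\le s_0+\kappa$. Therefore
\[
\Delta_t\le(\log2)\Big(1+\frac\kappa{s_0}\Big)\Big(\frac{\kappa}{\kappa+s_0}\Big)^t+o(1),
\]
which proves \eqref{eq:rateB}.

\emph{Regimes (ii) and (iii).} We may assume $\kappa>0$, since $a=b$ lies in regime (i). The estimator $s_tT_o/(1+s_t)$ uses only the observation at $o$ and has mean squared error at most $1/(1+s_t)$. So by \eqref{eq:cellrec},
\[
q_{t+1}\ge\frac{s_0+\kappa q_t}{1+s_0+\kappa q_t}.
\]
If $\eta^2\ge1/2$, this gives $q_t\ge\eta^2\ge1/2$ for $t\ge1$. If $\kappa\ge2$, then $q_{t+1}\ge\phi(q_t)$ with $\phi(q)=(s_0+2q)/(1+s_0+2q)$. The map $\phi$ is continuous and increasing, and $\phi(q)>q$ on $[0,1/2]$. In either case $q_t\ge1/2$ for all $t\ge t_0$, where $t_0$ depends only on $\alpha$.

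For such $t$, use the second term in Lemma \ref{lem:lmmse} and the bound $\Lambda(s)\le1/s$. This gives
\[
\Delta_{t+1}\le\frac{K\kappa\sqrt{1-\eta^2}}{e^{\kappa/4}-1}\,\Delta_t+o(1).
\]
The coefficient is at most $1/2$ once $\kappa$ exceeds a constant that depends only on $K$, and we take that constant to be at least $2$. This is regime (ii). For every $\kappa$ the coefficient is at most $4K\sqrt{1-\eta^2}\le8K\sqrt\alpha$. So it is at most $1/2$ when $\alpha\le\alpha^*=(16K)^{-2}$, and then also $\eta^2\ge1/2$. This is regime (iii). In both regimes $\Delta_t\le2^{t_0-t}\log2+o(1)$ for $t\ge t_0$, which completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem{ACGP} E.~Abbe, E.~Cornacchia, Y.~Gu and Y.~Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. In \emph{COLT}, 2021. arXiv:2101.12601.

\bibitem{ABFX} E.~Airoldi, D.~Blei, S.~Fienberg and E.~Xing. Mixed membership stochastic blockmodels. \emph{J. Mach. Learn. Res.}, 9, 2008.

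\bibitem{ADS} M.~Aizenman, H.~Duminil-Copin and V.~Sidoravicius. Random currents and continuity of Ising model's spontaneous magnetization. \emph{Comm. Math. Phys.}, 334, 2015.

\bibitem{CS} B.~Chin and A.~Sly. Optimal recovery of block models with $q$ communities. arXiv:2010.10672.

\bibitem{DKMZ} A.~Decelle, F.~Krzakala, C.~Moore and L.~Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E}, 84, 2011.

\bibitem{DSS} J.~Ding, J.~Song and R.~Sun. A new correlation inequality for Ising models with external fields. \emph{Probab. Theory Related Fields}, 186, 2023. arXiv:2107.09243.

\bibitem{EM} A.~El Alaoui and A.~Montanari. On the computational tractability of statistical estimation on amenable graphs. \emph{Probab. Theory Related Fields}, 181, 2021.

\bibitem{EKPS} W.~Evans, C.~Kenyon, Y.~Peres and L.~Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.}, 10, 2000.

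\bibitem{GS} D.~Gamarnik and M.~Sudan. Limits of local algorithms over sparse random graphs. In \emph{ITCS}, 2014.

\bibitem{GR} L.~Goldstein and G.~Reinert. Stein's method and the zero bias transformation with application to simple random sampling. \emph{Ann. Appl. Probab.}, 7, 1997.

\bibitem{GP} Y.~Gu and Y.~Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. In \emph{COLT}, 2023. arXiv:2303.14688.

\bibitem{HHMRS} S.~Hopkins, Y.~Hua, S.~Mohanty, A.~Rajaraman and D.~Steurer. Optimal robust community detection. arXiv:2611.25157.

\bibitem{HS} S.~Hopkins and D.~Steurer. Bayesian estimation from few samples: community detection and related problems. arXiv:1710.00264.

\bibitem{KMS} V.~Kanade, E.~Mossel and T.~Schramm. Global and local information in clustering labeled block models. \emph{IEEE Trans. Inform. Theory}, 62, 2016.

\bibitem{Mon} A.~Montanari. Finding one community in a sparse graph. \emph{J. Stat. Phys.}, 161, 2015.

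\bibitem{MNS15} E.~Mossel, J.~Neeman and A.~Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields}, 162, 2015.

\bibitem{MNS16} E.~Mossel, J.~Neeman and A.~Sly. Belief propagation, robust reconstruction and optimal recovery of block models. \emph{Ann. Appl. Probab.}, 26, 2016.

\bibitem{MX} E.~Mossel and J.~Xu. Local algorithms for block models with side information. In \emph{ITCS}, 2016. arXiv:1508.02344.

\bibitem{YP} Q.~Yu and Y.~Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. \emph{IEEE Trans. Inform. Theory}, 70, 2024. arXiv:2211.15242.

\end{thebibliography}
\end{document}
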